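# The Statistical Limit of Arbitrage When Covariances Must Also Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the highest Sharpe ratio that any data-driven arbitrage strategy can earn when both the alphas and a dense residual covariance matrix must be learned from the same sample. Residuals are Gaussian and well conditioned and, after scaling by volatilities, have uniformly distributed eigenvectors. The number of assets is proportional to the sample length, with ratio different from one. Alphas are of the order of their standard errors. They are drawn, independently of the covariance matrix, from a bounded and concentrated prior that need not be i.i.d. Except at countably many scales of mispricing, the limit has a closed form in which the prior enters through its second moment and one effective variance. For centered i.i.d. alphas, a single strategy attains it without knowing the prior or the spectrum. For such alphas, residual correlation also changes the economics. Combining posterior mean alphas with eigenvalue shrinkage is strictly suboptimal, and the limit can jump as mispricing grows.

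**Keywords:** Limits to Arbitrage, Portfolio Choice, Parameter Uncertainty, Approximate Factor Model, Nonlinear Shrinkage, Empirical Bayes

## 1 Introduction

A mean-variance investor needs expected returns and covariances, and must estimate both from one history of returns. When there are about as many assets as observations, neither can be estimated consistently. How much can such an investor earn, if every possible use of the data is allowed? The answer determines how much mispricing is compatible with the arbitrage pricing theory (APT) of Ross (1976).

Da, Nagel, and Xiu (2024), henceforth DNX, answer this question for a strict factor model. There the residual covariance matrix is diagonal and easy to learn, so the best portfolio is built from the posterior mean of the alphas. They leave open the case of a large, non-sparse covariance matrix, which is the setting of the APT in Chamberlain and Rothschild (1983). The difficulty is that the two learning problems interact. The covariance matrix governs the errors in average returns, and those errors in turn carry information about the risk of the portfolio that is built on them.

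We solve the joint problem when $N/T\to c\neq1$, residuals are Gaussian, and the eigenvectors of the standardized residual covariance matrix are uniformly distributed. Apart from countably many scales of mispricing, the highest Sharpe ratio over all strategies satisfies

$$
(S^{\rm OPT})^2=c\int\Big(\rho-\frac{\tau\,\xi(\lambda)}{\tau+\xi(\lambda)}\Big)\,\lambda\,\zeta(\lambda)^2\,\mu(d\lambda).
$$

Here $\mu$ is the limiting distribution of the sample eigenvalues. The functions $\xi$ and $\zeta$ are the Ledoit–Péché shrinkage functions for the covariance matrix and its inverse. The number $\rho$ is the mean square of the alphas, measured in standard errors, and $\tau\in[0,\rho]$ solves a one-dimensional minimization problem.

The formula has a simple reading. An arbitrageur with any admissible prior earns as much as one who knows a share $1-\tau/\rho$ of the variation in alphas exactly and has an isotropic prior on the rest. The optimal portfolio has two corresponding funds. The first applies the usual shrinkage estimator of the covariance matrix to the part that is effectively known. The second applies a different spectral function to the remainder.

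For centered i.i.d. alphas we construct one strategy that attains the limit using only past returns and factor exposures. It runs in polynomial time when the prior is symmetric and a scalar equation has a unique solution. We also show that residual correlation overturns three lessons of the strict factor model. The gap between feasible and infeasible Sharpe ratios does not close when alphas are strong. Estimating alphas optimally and then plugging them into a shrunk covariance matrix loses a fixed amount of Sharpe ratio. Finally, the feasible Sharpe ratio can be a discontinuous function of the size of mispricing.

Our regime has alphas of order $T^{-1/2}$ and $N\asymp T$. DNX single it out as economically plausible after their Corollary 2, but their uniformly optimal strategy requires $T\ll N$. We do not treat $T\ll N$, and we do not compute the limit at the exceptional scales.

Our paper relates to the literature on portfolio choice under estimation risk. Kan and Zhou (2007), Rubio et al. (2012), Bodnar et al. (2023), Kelly et al. (2023), and Lu et al. (2024) evaluate or optimize particular families of rules. Ledoit and Wolf (2017) find the best eigenvalue shrinkage for a given expected return signal. Bun et al. (2017) and Yekutieli et al. (2026) discuss the Bayesian interpretation of such shrinkage. Hong et al. (2026) estimate the infeasible Sharpe ratio. These papers do not bound the performance of all strategies when both moments are unknown.

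We also build on work on Bayesian regression with rotationally invariant designs. The formula that determines $\tau$ was predicted for *known* noise covariance by Takeda et al. (2006) and Tulino et al. (2013). Barbier et al. (2018) prove it for designs with a Gaussian factor, and Li et al. (2024) for narrow spectra. We need it for general spectra and priors, so we include a proof as a tool. That proof adapts the one-measurement-at-a-time method of Reeves and Pfister (2019) and the adaptive paths of Barbier and Macris (2019). The split of the data into two components is borrowed from message passing (Ma and Ping, 2017; Rangan et al., 2019). Our contribution is the solution of the portfolio problem with *unknown* covariance. It requires control of the out-of-sample risk of portfolios that depend nonlinearly on the data.

Section 2 sets up the model and states the results. Section 3 concludes. Appendix A proves the results, and Appendix B contains the supporting lemmas.

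## 2 Main Theoretical Results

### 2.1 Factor Model Setup

Excess returns on $N$ assets follow

$$
r_t=\alpha+\beta\gamma+\beta v_t+u_t,\qquad t=1,\dots,T. \tag{1}
$$

The exposures $\beta$ form a known, nonrandom $N\times K$ matrix of fixed rank $K$. The vector $\gamma$ contains risk premia, and $v_t$ contains factor innovations. We write $\mathbb P_A$ for the orthogonal projection on the columns of $A$, and $\mathbb M_A=I-\mathbb P_A$.

**Assumption 1.**

*(a) $N/T\to c\in(0,\infty)$, with $c\ne1$.*

*(b) The residual covariance matrix is $\Sigma_u=D\Omega D$. The matrix $D$ is diagonal and nonrandom, with entries bounded above and away from zero. The matrix $\Omega$ has Haar distributed eigenvectors and nonrandom eigenvalues in a fixed interval $[\underline\omega,\bar\omega]\subset(0,\infty)$. Their empirical distribution converges to a law $H$ with mean one.*

*(c) Given $\Omega$, the $u_t$ are i.i.d. $\mathcal N(0,\Sigma_u)$. The three objects $\alpha$, $\{v_t\}$, and $(\Omega,\{u_t\})$ are independent.*

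The strict factor model is the case $\Omega=I$. We measure alphas in standard errors, setting $\theta=\sqrt T D^{-1}\alpha$. Throughout, $z$ and $z'$ denote independent standard normal vectors, and $I(\cdot\,;\cdot)$ denotes mutual information.

**Assumption 2.** *For some constant $M$:*

*(a) $\|\theta\|\le M\sqrt N$, $\ \mathrm E\|\theta\|^2/N\to\rho>0$, and $\|\mathbb P_{D^{-1}\beta}\theta\|^2=o_{\rm P}(N)$.*

*(b) For every convex 1-Lipschitz $\phi$ and every $t>0$, $\ \mathrm P(|\phi(\theta)-\mathrm E\phi(\theta)|>t)\le M\exp(-t^2/M)$.*

*(c) For every $b\ge0$, $\ i_N(b):=N^{-1}I(\theta;\sqrt b\,\theta+z)$ converges to a limit $i(b)$.*

The last part of (a) separates alphas from risk premia. By Talagrand's inequality, (b) holds for independent bounded coordinates and for their images under matrices of bounded norm. It therefore allows priors that differ across assets, and alphas that are linear in many characteristics with sparse coefficients. Condition (c) always holds along a subsequence. The quantity $2i_N'(b)$ is the Bayes error for $\theta$ in a strict factor model with $bT$ observations. Thus $i$ records the DNX bound as a function of the sample length.

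### 2.2 Arbitrageurs' Decision Problem

An arbitrage portfolio satisfies $w^\intercal\beta=0$. Its out-of-sample utility and Sharpe ratio are

$$
U(w)=w^\intercal\alpha-\frac\kappa2\,w^\intercal\Sigma_uw,\qquad S(w)=\frac{w^\intercal\alpha}{(w^\intercal\Sigma_uw)^{1/2}},
$$

with $S(0)=0$. An arbitrageur who knew $\alpha$ and $\Sigma_u$ would earn, in the limit, $S^\star=(c\rho\int\omega^{-1}dH)^{1/2}$.

Let $\mathcal G$ be generated by $\{r_t,v_t\}_{t\le T}$. We call an arbitrage portfolio *feasible* if it is $\mathcal G$-measurable. This definition is generous, since a feasible portfolio may use $\gamma$, $D$, the eigenvalues of $\Omega$, and the prior of $\theta$. Section 2.5 shows that for i.i.d. alphas none of this extra information is needed.

The sufficient statistics are

$$
y=\sqrt T D^{-1}\big(\bar r-\beta(\gamma+\bar v)\big)=\theta+e
$$

and the sample covariance matrix $W$ of $D^{-1}(r_t-\beta v_t)$, with divisor $n=T-1$. Given $\Omega$, the noise $e$ is $\mathcal N(0,\Omega)$ and independent of $W$.

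### 2.3 The Feasible Sharpe Ratio Bound

The eigenvalue distribution of $W$ converges to the Marčenko–Pastur law $\mu$ associated with $(c,H)$. Let $m_\mu(x)=\int(\lambda-x)^{-1}\mu(d\lambda)$, extended from the upper half-plane to real $x\neq0$. For $\lambda>0$ define

$$
\xi(\lambda)=\frac{\lambda}{|1-c-c\lambda m_\mu(\lambda)|^2},\qquad \zeta(\lambda)=\frac{1-c-2c\lambda\operatorname{Re}m_\mu(\lambda)}{\lambda}.
$$

If $c>1$, then $\mu$ has an atom at zero, and $\xi(0)=1/((c-1)\underline m(0))$, where $\underline m(x)=cm_\mu(x)-(1-c)/x$. Ledoit and Péché (2011) prove that for bounded continuous $a$, in probability,

$$
\frac1N\operatorname{tr}\big(a(W)\Omega\big)\to\int a\,\xi\,d\mu,\qquad \frac1N\operatorname{tr}\big(a(W)W\Omega^{-1}\big)\to\int a\,\zeta\,\lambda\,d\mu. \tag{2}
$$

The positive part of $\mu$ has no atoms and is supported away from zero, and $\xi$ and $\zeta$ are continuous on its support (Silverstein and Choi, 1995). We extend both to $\mathbb R$ by linear interpolation, and as constants at the two ends. Then $\xi$ and $1/\zeta$ take values in $[\underline\omega,\bar\omega]$.

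The prior enters through two functions of $\tau'\in[0,\rho]$:

$$
\Psi(\tau')=\sup_{b\ge0}\Big\{i(b)-\tfrac12\log(1+\tau' b)\Big\},\qquad \Phi(\tau')=\Psi(\tau')+\frac12\int\log\Big(1+\frac{\tau'}{\xi}\Big)d\mu. \tag{3}
$$

**Assumption 3.** *The function $\Phi$ has a unique minimizer $\tau$ on $[0,\rho]$.*

This condition is generic. If $\theta$ is replaced by $\sqrt s\,\theta$, it holds for all but countably many $s>0$ (Lemma B3). We call $\tau$ the *effective variance* and put $\eta=\tau\xi/(\tau+\xi)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and define*

$$
S^{\rm OPT}=\Big(c\int(\rho-\eta)\,\lambda\,\zeta^2\,d\mu\Big)^{1/2}. \tag{4}
$$

*There is a feasible $\tilde w$ such that $S(\tilde w)\to S^{\rm OPT}$ and $U(\tilde w)\to(S^{\rm OPT})^2/(2\kappa)$ in probability. Every feasible $w$ satisfies*

$$
w^\intercal\alpha=\kappa\,w^\intercal\Sigma_u\tilde w+o_{\rm P}(\|w\|). \tag{5}
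$$

*Consequently, $S(w)\le S^{\rm OPT}+o_{\rm P}(1)$ and $U(w)\le(S^{\rm OPT})^2/(2\kappa)+o_{\rm P}(1)$.*

Equation (5) is a pricing relation. The alpha of any portfolio that can be built from the data is explained by its covariance with $\tilde w$, although the alphas of the individual assets are not.

Three special cases locate the result.

- If $\Omega=I$, then $\xi=\zeta=1$ and $(S^{\rm OPT})^2=c(\rho-2i'(1))$. For i.i.d. alphas this is the bound of DNX.
- If $\theta$ is known, then $\tau=0$ and $(S^{\rm OPT})^2=c\rho\int\xi^{-1}d\mu$, since $\int\lambda\zeta^2d\mu=\int\xi^{-1}d\mu$ by Lemmas B1 and B2. This is the performance of nonlinear shrinkage.
- If $\theta$ is uniform on a sphere, then $\tau=\rho$. This is the classical problem of an investor with no view on the direction of either moment.

### 2.4 The Optimal Portfolio

Let $\hat\theta=\mathrm E(\theta|\mathcal G)$, and split $y=h+g$ by setting

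$$
g=\big(\tau+\xi(W)\big)\,\xi(W)^{-1}(y-\hat\theta),\qquad h=y-g. \tag{6}
$$

Then $\hat\theta=h+\tau(\tau+\xi(W))^{-1}g$. The vector $h$ acts as the known part of $\theta$. The vector $g$ acts as a noisy observation of a remainder with variance $\tau$.

For a polynomial $k$, define

$$
(\mathcal Kk)(\lambda)=k(\lambda)+c\int\frac{k(\lambda)-k(\lambda')}{\lambda-\lambda'}\,\lambda'\,\mu(d\lambda').
$$

By Lemma B1, $\mathcal K$ extends to a unitary map from $L^2(\lambda\,d\mu)$ onto $L^2(\xi\,d\mu)$. Put $f=\mathcal K\big(\tau\zeta/(\tau+\xi)\big)$.

**Theorem 2.** *Under Assumptions 1–3, one can take $\tilde w=D^{-1}\mathbb M_{D^{-1}\beta}\,\tilde x/(\kappa\sqrt T)$, where $\tilde x=\mathrm E(\Omega|\mathcal G)^{-1}\hat\theta$. There is a constant $C$ such that, for every bounded continuous $f'$,*

$$
\limsup_{N}\ \frac1N\,\mathrm E\big\|\tilde x-\xi(W)^{-1}h-f'(W)g\big\|^2\le C\|f'-f\|^2_{L^2(\mu)}. \tag{7}
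$$

The optimal portfolio is therefore the two-fund rule $\xi(W)^{-1}h+f(W)g$, up to approximation of $f$. The second fund needs its own function because $g$ contains $e$. The noise $e$ is itself a draw from $\mathcal N(0,\Omega)$, so it tilts the portfolio toward risky directions that $W$ has missed.

### 2.5 Constructing a Uniformly Optimal Arbitrage Portfolio

We now remove all knowledge of the prior, the spectrum, the volatilities, and the factors.

**Assumption 4.** *The $\theta_i$ are i.i.d. from a centered law $\pi_N$ on a fixed bounded interval, and $\pi_N$ converges weakly to a nondegenerate law $\pi$. Also, $\max_i(\mathbb P_\beta)_{ii}\to0$.*

Assumption 4 implies Assumption 2. For a law $Q$ on $\mathbb R^N$, let $q_t$ be the density of $Q*\mathcal N(0,tI)$, and define the smoothed score

$$
\psi_{Q,t}(x)=\frac1t\int_0^t\mathrm E_z\nabla\log q_{t'}\big(x+\sqrt{t'}z\big)\,dt'.
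$$

Call a function *simple* if it is continuous and piecewise linear, with finitely many rational knots and coefficients. A *tuning* consists of:

- a finitely supported law $\pi'$ with rational atoms and weights;
- a rational $t>0$;
- bounded simple functions $a_0>0$, $a_1$, and $a_2$.

Enumerate the tunings once, in order of description length.

**Algorithm 1.** *Inputs:* $r_1,\dots,r_T$ and $\beta$.

*S1.* Reserve the last $\lfloor\sqrt T\rfloor$ periods. From the other $T'$ periods, compute the mean $\bar r$, and the diagonal matrix $\hat D$ of standard deviations and the correlation matrix $\hat R$ of $\mathbb M_\beta r_t$. Put $\hat{\mathbb M}=\mathbb M_{\hat D^{-1}\beta}$ and $\hat y=\sqrt{T'}\,\hat{\mathbb M}\hat D^{-1}\bar r$.

*S2.* For a given tuning, let $Q$ be the law of $\hat{\mathbb M}(\theta'+a_0(\hat R)^{1/2}z)+(I-\hat{\mathbb M})z'$, where the $\theta_i'$ are i.i.d. from $\pi'$. Put $\psi=\psi_{Q,t}(\hat y)$.

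*S3.* Form the candidate $w=\hat D^{-1}\hat{\mathbb M}\big(a_1(\hat R)\hat y+a_2(\hat R)\psi\big)/(\kappa\sqrt{T'})$.

*S4.* Among zero and the first $\lfloor\sqrt T\rfloor$ candidates, choose the one with the highest sample utility in the reserved periods.

*Output:* the chosen portfolio $\hat w$.

**Theorem 3.** *Under Assumptions 1, 3, and 4, $S(\hat w)\to S^{\rm OPT}$ and $U(\hat w)\to(S^{\rm OPT})^2/(2\kappa)$ in probability.*

The theorem holds along every admissible sequence of economies. Hence $\hat w$ is uniformly optimal, in the sense of DNX, over any class in which every sequence has an admissible subsequence.

Step S2 involves an $N$-dimensional integral, which can often be avoided. Let $\operatorname{mmse}(b)=2i'(b)$, and define

$$
\mathsf b(\tau')=\frac{\int(\tau'+\xi)^{-1}d\mu}{\int\xi(\tau'+\xi)^{-1}d\mu},\qquad \mathsf t(b)=\frac{\operatorname{mmse}(b)}{1-b\operatorname{mmse}(b)}.
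$$

Under Assumptions 3 and 4, $\tau$ solves $\tau=\mathsf t(\mathsf b(\tau))$ (Lemma B3).

**Proposition 1.** *Suppose Assumptions 1, 3, and 4 hold, $\pi_N$ is symmetric, $H$ is not a point mass, and $\mathsf t\circ\mathsf b$ has only one fixed point in $(0,\rho]$. Then Theorem 3 remains true if S2 is replaced by*

$$
x^0=0,\qquad x^{j+1}=\phi_j\big(x^j+k_j(\hat R)(\hat y-x^j)\big),\qquad \psi=-k_\ell(\hat R)(\hat y-x^\ell). \tag{8}
$$

*A tuning now consists of $\ell$, simple functions $\phi_j$ applied entrywise, bounded simple functions $k_j$, and $a_1,a_2$. The algorithm uses one eigendecomposition and polynomially many arithmetic operations.*

### 2.6 Departures from the Strict Factor Model

In a strict factor model, the statistical limit to arbitrage disappears when alphas are strong, and the posterior mean of alpha is all that an arbitrageur needs. Both statements fail here.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $H$ is not a point mass.*

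*(a) Whatever the prior, $(S^{\rm OPT}/S^\star)^2\le\int\xi^{-1}d\mu\big/\int\omega^{-1}dH<1$.*

*(b) Suppose $0<\tau<\rho$, as is always the case under Assumption 4. For every bounded continuous $a>0$ there is $\epsilon>0$ such that the portfolio $D^{-1}\mathbb M_{D^{-1}\beta}\,a(W)\hat\theta$ has a Sharpe ratio below $S^{\rm OPT}-\epsilon$ with probability approaching one.*

Part (b) applies even though $\hat\theta$ is the exact posterior mean and the shrinkage function is freely chosen. The two estimation problems cannot be solved separately.

**Corollary 2.** *Let the $\theta_i$ be i.i.d. and equal to $\pm\sqrt s$ with equal probability. For every $c<1$ there are a two-point law $H$ and a scale $s_*>0$ such that, along scales satisfying Assumption 3,*

$$
\lim_{s\uparrow s_*}S^{\rm OPT}<\lim_{s\downarrow s_*}S^{\rm OPT}.
$$

When $\Omega=I$, the bound is continuous in $s$. With correlated residuals, well-hedged portfolios measure some combinations of the alphas precisely. At a critical scale, these measurements and the prior together reveal much more about the rest. Suppose, as in DNX, that mispricing adjusts until $S^{\rm OPT}$ equals the compensation that arbitrageurs require. Then a whole interval of required compensations points to the single level of mispricing $s_*$.

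## 3 Conclusion

For Gaussian residuals with uniformly distributed eigenvectors and $N\asymp T$, the statistical limit to arbitrage is given by (4) at generic scales of mispricing. The limit combines two objects that have been studied separately: the learning curve of the alphas and the shrinkage functions of the covariance matrix. Ignorance of an i.i.d. prior and of the spectrum costs nothing asymptotically, but treating means and covariances as separate problems does.

The results are asymptotic, and we offer no finite-sample or empirical evidence. Non-Gaussian residuals, structured eigenvectors, and alphas that depend on the covariance matrix remain open. So does efficient computation when the scalar equation has several solutions.

## Appendix A Mathematical Proofs

### A.1 Notation

We can write $nW=\sum_{j=1}^ne_je_j^\intercal$, where $e,e_1,\dots,e_n$ are i.i.d. $\mathcal N(0,\Omega)$ given $\Omega$. By sufficiency, a $\mathcal G$-measurable rule is a randomized function of $(y,W)$. Put

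$$
B=W+ee^\intercal/n,\qquad \Xi=\mathrm E(\Omega|W),\qquad \Xi_+=\mathrm E(\Omega|B),\qquad Z=\mathrm E(\Omega^{-1}|B).
$$

For functions of $\Omega$, conditioning on $B$ is the same as conditioning on $(\theta,e,W)$ or on all the data together with $\theta$. The limits (2) also hold for $B$. Exchangeability gives

$$
\mathrm E(ee^\intercal|B)=nB/T. \tag{A.1}
$$

The norm $\|B\|$ has bounded moments and exceeds a constant with exponentially small probability. Hence continuous functions of $W$ and $B$ can be approximated by polynomials, and the normalized quadratic forms below are uniformly integrable.

The letters $a$ and $k$ denote bounded continuous functions unless stated otherwise. A function placed in front of a vector is evaluated at $W$, so that $\xi^{-1}e$ means $\xi(W)^{-1}e$. Functions of $B$ are always written out. The constant $C$ may change from line to line.

We say that $x$ is *within $\delta$* of $x'$ if $\limsup N^{-1}\mathrm E\|x-x'\|^2\le\delta^2$, and write $x\approx x'$ if $\delta=0$. We write $[x,x']=p$ if $N^{-1}x^\intercal a(W)x'\to\int ap\,d\mu$ in probability for every $a$. Rotation invariance, the concentration of $\|\theta\|$, and (2) give

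$$
[\theta,\theta]=\rho,\qquad[\theta,e]=0,\qquad[e,e]=\xi.
$$

Finally, put $\Delta=\theta-\hat\theta$ and $\hat e=y-\hat\theta=e+\Delta$. Let $s_t$ be the score (the gradient of the log density) of $y+\sqrt t z$ given $W$, evaluated at that point.

### A.2 Proof of Theorems 1 and 2

Put $V=\int(\rho-\eta)\lambda\zeta^2d\mu>0$ and $\mathcal U(x)=(2x^\intercal\theta-x^\intercal\Omega x)/N$. If $w=D^{-1}x/(\kappa\sqrt T)$, then $U(w)=N\mathcal U(x)/(2\kappa T)$. The vector $\tilde x$ maximizes $\mathrm E\,\mathcal U$ over $\mathcal G$-measurable vectors, and $\|\tilde x\|\le C\sqrt N$.

**Step 1: the first-order condition.** Let $k=\tau\zeta/(\tau+\xi)$, so that $f=\mathcal Kk$ and $\xi k=\tau\zeta-\tau k$. Lemma B2 gives $\mathcal K\zeta=1/\xi$, and hence $\mathcal K(\xi k)=\tau(1/\xi-f)$.

Let $\delta=\|f'-f\|_{L^2(\mu)}$. By Lemma B1(a), $f'e$ is within $C\delta$ of $k(B)e$. Multiplying by $\xi(B)$ and applying the lemma again,

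$$
\xi(B)f'e\ \text{ is within }C\delta\text{ of }\ \tau(1/\xi-f')e. \tag{A.2}
$$

Let $x'=\xi^{-1}h+f'g$. By Lemma B6, $[x'-f'e,\,e]=0$. Lemmas B8 and B1(b) therefore give

$$
\Xi_+x'\approx\xi(B)x'\approx h+\xi f'(g-e)+\xi(B)f'e .
$$

By (A.2), the right side is within $C\delta$ of

$$
h+\xi f'g+\big(\tau/\xi-(\tau+\xi)f'\big)e .
$$

Now take expectations given $\mathcal G$. The vector $\Xi_+x'$ becomes $\mathrm E(\Omega|\mathcal G)x'$. In the last display, $e$ becomes $\hat e=\xi(\tau+\xi)^{-1}g$, so the terms in $f'$ cancel and what remains is $h+\tau(\tau+\xi)^{-1}g=\hat\theta$. Thus $\mathrm E(\Omega|\mathcal G)x'$ is within $C\delta$ of $\hat\theta$, which proves (7).

**Step 2: the value.** By Lemma B6,

$$
\theta^\intercal x'/N\to(\rho-\tau)\int\xi^{-1}d\mu+\tau\int f'd\mu .
$$

Since $\mathcal K$ is unitary and $\mathcal K\zeta=1/\xi$, we have

$$
\int\xi^{-1}d\mu=\int\lambda\zeta^2d\mu,\qquad \int f\,d\mu=\int k\zeta\lambda\,d\mu .
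$$

Let $\delta\to0$ and use $\tau-\tau^2/(\tau+\xi)=\eta$. This gives $\theta^\intercal\tilde x/N\to V$ in probability. Hence

$$
\max_x\mathrm E\,\mathcal U(x)=\mathrm E\,\mathcal U(\tilde x)=\mathrm E\,\theta^\intercal\tilde x/N\to V. \tag{A.3}
$$

**Step 3: from expectations to probabilities.** Let $x$ be $\mathcal G$-measurable with $\|x\|\le\sqrt N$, and put $\chi=x^\intercal(\theta-\Omega\tilde x)/N$. We claim that $\mathrm E\chi^2\to0$.

Give the arbitrageur $T_1=\lfloor\sqrt T\rfloor$ further periods. The sample mean and sample covariance of the returns on $x$ and $\tilde x$ in those periods yield an estimator $\hat\chi$ with $\mathrm E(\hat\chi-\chi)^2\le C/T_1$. Moreover,

$$
\mathcal U(\tilde x+\hat\chi x/\bar\omega)\ge\mathcal U(\tilde x)+\big(\chi^2-(\hat\chi-\chi)^2\big)/\bar\omega .
$$

The longer sample satisfies Assumptions 1–3 with the same $c$, $\rho$, and $i$. By (A.3) for that sample, the expectation of the left side is at most $V+o(1)$. The claim follows. Taking $x$ proportional to $\tilde x$ gives $\tilde x^\intercal\Omega\tilde x/N\to V$.

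**Step 4: factor neutrality.** For a nonrandom unit vector $\nu$, rotation invariance gives

$$
\nu^\intercal a(W)\theta=\nu^\intercal\theta\,\operatorname{tr}a(W)/N+O_{\rm P}(1),\qquad \nu^\intercal a(W)e=O_{\rm P}(1).
$$

By Assumption 2(a), $\mathbb P_{D^{-1}\beta}\,a\theta\approx0$ and $\mathbb P_{D^{-1}\beta}\,ae\approx0$. Conditioning on $\mathcal G$ gives the same for $\hat\theta$. By (7), $\mathbb M_{D^{-1}\beta}\tilde x\approx\tilde x$.

Steps 2 and 3 now give (5) and the limits of $S(\tilde w)$ and $U(\tilde w)$. The Cauchy–Schwarz inequality in (5) bounds $S(w)$. Finally, $U(w)\le\max(S(w),0)^2/(2\kappa)$. ∎

### A.3 Proof of Theorem 3

The first $T'$ periods form an admissible economy with the same limits. All notation now refers to that sample.

**Step 1: preprocessing.** Haar and chi-squared concentration give $\max_i|W_{ii}-1|\to0$ in probability. Since $\max_i(\mathbb P_\beta)_{ii}\to0$, the $W$-measurable matrix $L=\hat D^{-1}D$ satisfies $\|L-I\|\to0$ in probability. Also,

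$$
\hat R=L(I-D^{-1}\mathbb P_\beta D)\,W\,(I-D\mathbb P_\beta D^{-1})L. \tag{A.4}
$$

We work on $W$-measurable events of probability approaching one on which $\|L-I\|=o(1)$ and $\|W\|\le C$. On these events $\|a(\hat R)-a(W)\|_F^2=o(N)$, by polynomial approximation.

Given $W$, the second moment matrices of $y$ and $s_0$ are bounded. Therefore $\hat y=\hat{\mathbb M}Ly\approx y$ and $\hat{\mathbb M}L^{-1}s_0\approx s_0$. Likewise, $a(\hat R)$ can replace $a(W)$ in front of either vector.

**Step 2: a good candidate exists.** Choose $\pi'$ within $\delta$ of $\pi$ in the 2-Wasserstein distance, and $\|a_0-\xi\|_\infty\le\delta\le\underline\omega/2$. Couple $\theta$ and $\theta'$ optimally. Given $\theta'$, the law $Q$ is $\mathcal N(\hat{\mathbb M}\theta',\Gamma)$, where $\Gamma=\hat{\mathbb M}a_0(\hat R)\hat{\mathbb M}+I-\hat{\mathbb M}$.

Joint convexity of relative entropy, the Gaussian logarithmic Sobolev inequality, and Lemma B2 give

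$$
\mathrm E\,\mathrm{KL}\big(\mathcal L(Ly|W)\,\|\,Q\big)\le C\,\mathrm E\big\|L^{-1}Ze-\Gamma^{-1}(Ly-\hat{\mathbb M}\theta')\big\|^2\le C\delta^2N+o(N).
$$

The law $Q$ is a product across the range and kernel of $\hat{\mathbb M}$, and it is centered Gaussian on the kernel. Hence $\psi=\hat{\mathbb M}\psi_{Q,t}(Ly)$. By Lemmas B6 and B7, $\psi$ is within any prescribed distance of $s_0$ if first $t$ and then $\delta$ is small.

Since $g\approx-(\tau+\xi)s_0$ by Lemma B6, we have

$$
\xi^{-1}h+f'g\approx\xi^{-1}y+(\tau+\xi)(\xi^{-1}-f')s_0 .
$$

Take $f'$ constant outside a compact set, and approximate the two coefficient functions uniformly by $a_1$ and $a_2$. By (7), for every $\epsilon>0$ some fixed tuning has utility at least $(S^{\rm OPT})^2/(2\kappa)-\epsilon$ with probability at least $1-\epsilon$, for all large $N$.

**Step 3: validation.** Given the training data and the parameters, the reserved returns of candidate $j$ are i.i.d. $\mathcal N(m_j,\sigma_j^2)$, with $|m_j|\le C\sigma_j$. By a union bound, their sample means and variances are $m_j+o_{\rm P}(1)\sigma_j$ and $(1+o_{\rm P}(1))\sigma_j^2$, uniformly in $j\le\sqrt T$.

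The winner has nonnegative sample utility, so its $\sigma_j$ is $O_{\rm P}(1)$. Its true utility is therefore at least that of the good candidate, up to $o_{\rm P}(1)$. Theorem 1 and the inequality $U\le\max(S,0)^2/(2\kappa)$ finish the proof. ∎

### A.4 Proof of Proposition 1

Let $\tau_0=\rho$ and $\tau_{j+1}=\mathsf t(\mathsf b(\tau_j))$. By Lemma B3, $\tau_j\to\tau$.

We use the state evolution of vector approximate message passing (Rangan et al., 2019, as stated in Li et al., 2024, Theorem 2.1). Suppose $y=\theta+\xi(W)^{1/2}z$, with $\theta_i$ i.i.d. from $\pi$. That theorem provides odd Lipschitz functions $\phi_j$, and multiples $k_j$ of $(\tau_j+\xi)^{-1}$, with the following property. The recursion (8), run on $(y,W)$, satisfies

$$
\frac1N\|\check\theta-\theta\|^2\to\int\frac{\tau_\ell\,\xi}{\tau_\ell+\xi}\,d\mu,\qquad \check\theta:=x^\ell+\tau_\ell(\tau_\ell+\xi)^{-1}(y-x^\ell).
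$$

Its hypotheses hold because $\pi$ is centered, bounded, and nondegenerate, and $\xi$ is not $\mu$-a.e. constant. The latter follows from Corollary 1(a), since a constant $\xi$ would equal one and (2) with $a(\lambda)=\lambda$ would force $\int\omega^2dH=1$.

The map $y\mapsto\check\theta$ is Lipschitz, uniformly in $N$. By the coupling in Lemma B2, the same limit holds in the true model. Lemma B6 and Pythagoras' theorem show that $\check\theta$ is within any prescribed distance of $\hat\theta$ for large $\ell$. Hence $-(\tau_\ell+\xi)^{-1}(y-x^\ell)=-\xi^{-1}(y-\check\theta)$ is as close as we like to $s_0$.

It remains to replace $(y,W)$ by $(\hat y,\hat R)$. For polynomial $k$, (A.4) shows that $k(\hat R)-k(W)$ is $o_{\rm P}(1)$ in norm, plus finitely many terms $G\nu^\intercal W^l$. Here $\|G\|=O_{\rm P}(1)$, and $\nu$ is a nonrandom unit vector.

The law of $W^l(y-x^j)$ is invariant under signed permutations, so $\nu^\intercal W^l(y-x^j)=O_{\rm P}(1)$. By induction on $j$, the replacement changes each iterate by $o_{\rm P}(\sqrt N)$. Approximate $k_j$ uniformly, and $\phi_j$ up to $\delta(1+|x|)$, by simple functions. The rest of Section A.3 then applies. ∎

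### A.5 Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Computing in the eigenbasis of $\Omega$,

$$
N^{-1}\mathrm E\|W\Omega-\Omega W\|_F^2\to c\iint\omega\omega'(\omega-\omega')^2\,dH\,dH>0 .
$$

Since $\Xi$ commutes with $W$, it follows that

$$
\liminf N^{-1}\mathrm E\|\Omega-\Xi\|_F^2>0. \tag{A.5}
$$

(a) The first inequality follows from $\eta\ge0$ and $\int\lambda\zeta^2d\mu=\int\xi^{-1}d\mu$. The second follows from Lemma B2, (A.5), and the identity

$$
\mathrm E\operatorname{tr}(\Omega^{-1}-\Xi^{-1})=\mathrm E\|\Omega^{1/2}(\Omega^{-1}-\Xi^{-1})\|_F^2 .
$$

(b) By (5), the Sharpe ratio of a feasible portfolio is $S^{\rm OPT}$ times its correlation with $\tilde w$, up to $o_{\rm P}(1)$. We have $a\hat\theta=ah+a\tau(\tau+\xi)^{-1}g$, and Step 4 of Section A.2 lets us ignore the projection.

By (7) and Lemma B6, the angle between $a\hat\theta$ and $\tilde x$ converges to the angle between $(a,\,a\tau/(\tau+\xi))$ and $(1/\xi,\,f)$ in $L^2((\rho-\tau)d\mu)\oplus L^2((\tau+\xi)d\mu)$. As $\Omega$ is well conditioned, it suffices to show that this angle is not zero.

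If it were zero, then $f=f_0:=\tau/(\xi(\tau+\xi))$ $\mu$-a.e. Then (A.2) and Lemma B8 would give $\Xi_+f_0e\approx\xi f_0e$, so that $N^{-1}\mathrm E\,e^\intercal f_0\Omega f_0e\to\int f_0^2\xi^2d\mu$. On the other hand,

$$
\mathrm E\,e^\intercal f_0\Omega f_0e=\mathrm E\operatorname{tr}\big((f_0\Xi)^2\big)+\mathrm E\big\|f_0^{1/2}(\Omega-\Xi)f_0^{1/2}\big\|_F^2 .
$$

By Lemma B2, the first term alone produces that limit. The second is of order $N$ by (A.5), a contradiction. ∎

*Proof of Corollary 2.* Let $\Psi$ refer to the prior $\pm1$. The effective variance at scale $s$ is $s\tau$, where $\tau$ minimizes

$$
\Phi_s(\tau')=\Psi(\tau')+\tfrac12\int\log(1+s\tau'/\xi)\,d\mu,\qquad\tau'\in[0,1].
$$

The function $\Psi$ is nonincreasing, with $\Psi(0)=\log2$ and $\Psi(1)=0$. Also $\Psi(1/2)>0$, because $i'(0)=1/2$.

Put $p=\Psi(1/2)/2$, $\ q=(1+\sqrt c)^2/(1-\sqrt c)^2$, and $s_1=p/q$. Let $H$ have mass $p$ at a small $\epsilon$, and the remaining mass at the point that makes its mean one.

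The extreme eigenvalues of $\Omega^{-1/2}W\Omega^{-1/2}$ converge to $(1\pm\sqrt c)^2$. By the Courant–Fischer theorem, the true variance along the $j$th sample eigenvector is within a factor $q+o(1)$ of the $j$th eigenvalue of $\Omega$. By Lemma B2, $\xi\le q\epsilon$ on $\mu$-mass $p$, and $\xi\ge1/q$ on the remaining mass. Three facts follow.

- For $s\le s_1$, $\ \Phi_s(1)-\Phi_s(1/2)\le\frac p2\log2+\frac{sq}2-2p<0$. So $1/2$ is never a minimizer.
- As $s\to0$, $\Phi_s(1)\to0$. So all minimizers exceed $1/2$ for small $s$.
- If $\epsilon$ is small, then $\Phi_{s_1}(\tau')\ge\frac p2\log(1+s_1/(2q\epsilon))>\Phi_{s_1}(0)$ for $\tau'\ge1/2$. So all minimizers at $s_1$ are below $1/2$.

The minimizers decrease in $s$, because the cross derivative of $\log(1+s\tau'/\xi)$ is positive. Their graph is closed. Hence there is $s_*\in(0,s_1)$ at which their left limit exceeds $1/2$ and their right limit is below $1/2$. The expression (4) is continuous in $(s,\tau)$ and strictly decreasing in $\tau$. ∎

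## Appendix B Lemmas Supporting Appendix A

Assumptions 1 and 2 are in force throughout. Assumption 3 is used in Lemma B3(c) and Lemmas B6–B8. The concentration, logarithmic Sobolev, and transportation inequalities that we invoke are in Ledoux (2001).

**Lemma B1.** *(a) The map $\mathcal K$ extends to a unitary map from $L^2(\lambda\,d\mu)$ onto $L^2(\xi\,d\mu)$, and*

$$
N^{-1}\mathrm E\|k(B)e-a(W)e\|^2\to\int(\mathcal Kk-a)^2\xi\,d\mu .
$$

*(b) If $[x,e]=0$ and $\|x\|^2/N$ has bounded moments, then $k(B)x\approx k(W)x$.*

*Proof.* We use the identity

$$
B^j-W^j=n^{-1}\sum_{l<j}W^lee^\intercal B^{j-1-l}.
$$

Its transpose gives (b) for polynomials, and hence in general.

By the same identity and induction, $e^\intercal B^je/n$ converges in probability to a constant. By (A.1), that constant is $c\int\lambda^{j+1}d\mu$. Applying the identity to $e$ gives $k(B)e\approx(\mathcal Kk)(W)e$ for polynomial $k$.

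Now $N^{-1}\mathrm E\|k(B)e\|^2\to\int k^2\lambda\,d\mu$ and $N^{-1}\mathrm E\|a(W)e\|^2\to\int a^2\xi\,d\mu$. So $\mathcal K$ is an isometry on polynomials. It preserves degrees and leading coefficients, so it maps the polynomials onto themselves. Part (a) follows by density. ∎

**Lemma B2.** *We have $Ze\approx\xi^{-1}e$, $\ \mathcal K\zeta=1/\xi$, and*

$$
\mathrm E\|\Xi-\xi(W)\|_F^2+\mathrm E\|\Xi_+-\xi(B)\|_F^2=o(N).
$$

*If $\Gamma$ is $W$-measurable, with eigenvalues bounded above and away from zero, then*

$$
\mathrm E\,\mathrm{KL}\big(\mathcal L(e|W)\,\|\,\mathcal N(0,\Gamma)\big)\le C\,\mathrm E\|\Gamma-\xi(W)\|_F^2+o(N). \tag{B.1}
$$

*There is a coupling, with $z$ independent of $W$, under which $e\approx\xi(W)^{1/2}z$.*

*Proof.* **Step 1.** By Bayes' rule, $-nZ/2$ is the gradient of

$$
B\mapsto\log\mathrm E_\Omega\exp\big(-\tfrac n2\operatorname{tr}\Omega^{-1}B\big).
$$

This function is convex and invariant under orthogonal conjugation. Invariance makes $Z$ scalar on each eigenspace of $B$, and the same holds for $\Xi$ and $W$. Apply monotonicity of the gradient to $B$ and to $B$ with two eigenvalues exchanged. It shows that $Z=\zeta_N(B)$ for a random, bounded, *nonincreasing* function $\zeta_N$.

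By (2) and conditioning, $N^{-1}\operatorname{tr}(a(B)BZ)\to\int a\zeta\lambda\,d\mu$ in probability. Pass to a subsequence along which this limit and the convergence of the spectrum hold almost surely for a countable dense set of functions $a$.

By Helly's theorem, any further subsequence has one along which $\zeta_N$ converges to a monotone function, in the sense of continuous convergence at its continuity points. The measure $\lambda\,d\mu$ has no atoms, so this limit equals $\zeta$ almost everywhere for that measure. Hence $N^{-1}\operatorname{tr}((Z-\zeta(B))^2B)\to0$. By (A.1), $Ze\approx\zeta(B)e$.

**Step 2.** For bounded $W$-measurable matrices $A$, we have $\mathrm E\,e^\intercal ZAe=\mathrm E\operatorname{tr}A=\mathrm E\,e^\intercal\Xi^{-1}Ae$. Therefore

$$
\mathrm E\|Ze-a(W)e\|^2=\mathrm E\|Ze-\Xi^{-1}e\|^2+\mathrm E\|(\Xi^{-1}-a(W))e\|^2 .
$$

By Step 1 and Lemma B1, a suitable $a$ makes the left side at most $\delta N$ for large $N$. Thus $Ze\approx\Xi^{-1}e$, and $\mathrm E\|\Xi^{-1}-a(W)\|_F^2\le C\delta N$.

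Clip $a$ to $[1/\bar\omega,1/\underline\omega]$ and invert it. This gives a continuous $\phi$ with $\mathrm E\|\Xi-\phi(W)\|_F^2\le C\delta N$. By (2),

$$
\mathrm E\|\Xi-\xi(W)\|_F^2=\mathrm E\operatorname{tr}\big((\Xi-\xi(W))(\Xi-\phi(W))\big)+o(N).
$$

Since $\delta$ is arbitrary, the left side is $o(N)$. The same result for $n+1$ draws gives the claim for $\Xi_+$. We now have $\zeta(B)e\approx Ze\approx\xi^{-1}e$, so $\mathcal K\zeta=1/\xi$ by Lemma B1.

**Step 3.** The score of $e$ given $W$ is $-Ze$. The Gaussian logarithmic Sobolev inequality gives (B.1). Talagrand's transportation inequality with $\Gamma=\xi(W)$ gives the coupling. ∎

**Lemma B3.** *(a) The function $\Psi$ is lower semicontinuous, and $\Psi(\rho)=0$. For each $b\geq0$ there is $\mathsf t(b)\in[0,\rho]$ such that $b$ attains the supremum defining $\Psi(\mathsf t(b))$. Under Assumption 4 we may take the function $\mathsf t$ of Section 2.5.*

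*(b) Assumption 3 holds for $\sqrt s\,\theta$ for all but countably many $s$.*

*(c) Under Assumptions 3 and 4, $\tau=\mathsf t(\mathsf b(\tau))$ and $0<\tau<\rho$. If there is no other fixed point, the iterates of $\mathsf t\circ\mathsf b$ started at $\rho$ converge to $\tau$.*

*Proof.* (a) The first claims hold because $\Psi$ is a supremum of continuous functions and $i(b)\le\frac12\log(1+\rho b)$.

For the rest we use the single-crossing argument of Guo et al. (2011). Let $m=2i_N'$. Its derivative is $-N^{-1}$ times the expected squared Frobenius norm of the posterior covariance matrix, so $m'\le-m^2$. Unless $m\equiv0$, in which case we take $\mathsf t_N=0$, the function $1/m(b)-b$ is nondecreasing.

Let $\mathsf t_N(b)$ be its reciprocal. Then $m(b')-\mathsf t_N(b)/(1+\mathsf t_N(b)b')$ is nonnegative for $b'\le b$ and nonpositive for $b'\geq b$. So $b$ maximizes $i_N(b')-\frac12\log(1+\mathsf t_N(b)b')$ over $b'$. Take a subsequential limit.

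(b) After rescaling $\tau'$, the minimum is $\min_{\tau'}\{\Psi(\tau')+\frac12\int\log(1+s\tau'/\xi)d\mu\}$, which is concave in $s$. Each minimizer supplies the supergradient $\frac12\int\tau'/(\xi+s\tau')\,d\mu$, which is strictly increasing in $\tau'$. So the minimizer is unique wherever this concave function is differentiable.

(c) The number $\mathsf b(\tau')$ is the mean of $1/\xi$ under weights proportional to $\xi/(\tau'+\xi)$. These weights shift toward larger $\xi$ as $\tau'$ grows, so $\mathsf b$ is nonincreasing.

Let $b=\mathsf b(\tau)$ and $G(\tau')=\frac12\int\log\frac{1+\tau'/\xi}{1+\tau'b}\,d\mu$. The derivative of $G$ has the sign of $\mathsf b(\tau')-b$, so $\tau$ maximizes $G$. By (a),

$$
\Phi(\mathsf t(b))=i(b)+G(\mathsf t(b))\le i(b)+G(\tau)\le\Phi(\tau).
$$

Uniqueness of the minimizer gives $\tau=\mathsf t(b)$. As $\pi$ is nondegenerate and not Gaussian, $0<\operatorname{mmse}(b)<\rho/(1+\rho b)$, and so $0<\tau<\rho$. Finally, $\mathsf t\circ\mathsf b$ is continuous and nondecreasing, so its iterates from $\rho$ decrease to its largest fixed point. ∎

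The next two lemmas concern an auxiliary model with known noise covariance. Let $O$ be Haar distributed, with columns $o_j$. Put

$$
J=O\operatorname{diag}(d)O^\intercal,\qquad Y=J^{1/2}\theta+z,\qquad F(d)=I(\theta;Y|O).
$$

By Guo et al. (2005), $2\,\partial F/\partial d_j$ is the Bayes mean squared error for $o_j^\intercal\theta$. It lies in $[0,M^2]$ and decreases when any entry of $d$ increases.

**Lemma B4.** *Let $d,a\in[0,C]^N$, $A=O\operatorname{diag}(a)O^\intercal$, and $t,\epsilon\in(0,1]$. Every randomized estimator $\check\theta(Y,O)$ satisfies*

$$
\mathrm P\Big((\theta-\check\theta)^\intercal A(\theta-\check\theta)\le\tfrac2t\big(F(d+ta)-F(d)\big)-\epsilon N\Big)\le C\exp(-t^2\epsilon^2N/C).
$$

*Proof.* The information density $\imath_d=\log\{p(Y|\theta,O)/p(Y|O)\}$ has mean $F(d)$. With $\Pi$ the prior, it equals

$$
-\log\int\exp\Big(-\tfrac12\|J^{1/2}(\theta-x)\|^2-z^\intercal J^{1/2}(\theta-x)\Big)\Pi(dx).
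$$

It is $C\sqrt N$-Lipschitz in $z$. Its average over $z$ is $CN$-Lipschitz in $O$, which we may take in $SO(N)$. Its average over $(z,O)$ is a bounded multiple of $\|\theta\|^2$ minus a convex $C\sqrt N$-Lipschitz function of $\theta$. Gaussian concentration, Haar concentration, and Assumption 2(b) give

$$
\mathrm P(|\imath_d-F(d)|>\delta N)\le C\exp(-\delta^2N/C),\qquad\delta\le1 .
$$

Add the observation $Y'=\sqrt tA^{1/2}\theta+z'$. By sufficiency, the information density $\imath'$ of $(Y,Y')$ has the law of $\imath_{d+ta}$. With $\varphi$ the standard normal density, $\imath'-\imath_d=\log\{\varphi(z')/p(Y'|Y,O)\}$.

By Markov's inequality, $\varphi(Y'-\sqrt tA^{1/2}\check\theta)\le\exp(\delta N)\,p(Y'|Y,O)$, except with probability $\exp(-\delta N)$. Outside that event, with $x=\sqrt tA^{1/2}(\theta-\check\theta)$,

$$
\imath'-\imath_d\le\tfrac12\|x\|^2+x^\intercal z'+\delta N .
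$$

On the event in the lemma, $\|x\|^2\le CN$. Since $z'$ is independent of $x$, we have $x^\intercal z'<\delta N$ there, except with probability $\exp(-\delta^2N/C)$. Take $\delta=t\epsilon/8$. ∎

**Lemma B5.** *Uniformly over $d\in[\underline d,\bar d]^N$, where $\underline d>0$,*

$$
\frac{F(d)}N=\min_{\tau'\in[0,\rho]}\Big\{\Psi(\tau')+\frac1{2N}\sum_j\log(1+\tau'd_j)\Big\}+o(1).
$$

*Proof.* Order the entries so that $d_1\ge\dots\ge d_N$. Let $F_k(b)=F(d_1,\dots,d_k,b,\dots,b)$, and write $F_k'(b)=\frac12(N-k)m_k(b)$. The function $m_k$ is smooth and nonincreasing, with values in $[0,M^2]$.

Fix $\epsilon\in(0,1)$ and $n_0=\lfloor(1-\epsilon)N\rfloor$. Call $b$ *good* for $k$ if $m_k(b)-m_k(b+N^{-1/4})\le N^{-1/8}$. The points of $[0,\bar d]$ that are not good have measure at most $M^2N^{-1/8}$.

**Step 1.** We claim that, uniformly over $k<n_0$ and good $b\le d_{k+1}$,

$$
F_{k+1}(b)-F_k(b)=\tfrac12\log\big(1+(d_{k+1}-b)m_k(b)\big)+o(1). \tag{B.2}
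$$

It suffices to consider sequences along which $m_k(b)\to m$ and $d_{k+1}-b\to\delta$. In the model defining $F_k(b)$, let $P$ project on $o_{k+1},\dots,o_N$. Let $x$ be $\theta$ minus its posterior mean, and let $x'$ be an independent posterior draw minus that mean.

Apply Lemma B4 with $A=P$ and $t=N^{-1/4}$. Since $b$ is good, every estimator has $\|P(\theta-\check\theta)\|^2/(N-k)\ge m-o_{\rm P}(1)$. The posterior mean attains this bound in expectation. Hence $\|Px\|^2/(N-k)\to m$ in probability, and likewise for $x'$. Apply the bound to the posterior mean plus small positive and negative multiples of $x'$. This gives $x^\intercal Px'=o_{\rm P}(N)$.

Given $(o_1,\dots,o_k,\theta,Y,x')$, the vector $o=o_{k+1}$ is uniform on the unit sphere of the range of $P$. So $(o^\intercal x,o^\intercal x')$ converges in law to $\mathcal N(0,mI_2)$. This determines the limiting mean and second absolute moment of the posterior characteristic function of $o^\intercal x$. It follows that the posterior law of $o^\intercal x$ converges weakly, in probability, to $\mathcal N(0,m)$.

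The left side of (B.2) is the information in one further observation $(d_{k+1}-b)^{1/2}o^\intercal\theta+z'$. Lower semicontinuity of mutual information and Fatou's lemma bound its limit below by $\frac12\log(1+\delta m)$. The Gaussian maximum-entropy bound and Jensen's inequality give the matching upper bound.

**Step 2.** Let $\bar m_k\ge0$ be any smooth nonincreasing functions. Draw $b_{n_0}$ uniformly from $[0,\underline d]$, and recurse backward:

$$
\delta_k=d_{k+1}-b_{k+1},\qquad b_k=b_{k+1}+\frac1{N-k}\cdot\frac{\delta_k}{1+\delta_k\bar m_k(b_{k+1})}.
$$

Inductively, $\delta_k\ge0$ and $b_k\le d_{k+1}$. Also $\partial b_k/\partial b_{k+1}\ge1-1/(N-k)$, and these factors have product at least $\epsilon$. So each $b_k$ has density at most $1/(\epsilon\underline d)$.

Some starting point therefore has $b_{k+1}$ good for $k$ for all but $o(N)$ indices. Fix it. At good points, (B.2) and $b_k-b_{k+1}=O(1/N)$ give

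$$
F_{k+1}(b_{k+1})-F_k(b_k)=\ell_k\big(m_k(b_{k+1})\big)+o(1),
$$

where

$$
\ell_k(m)=\frac12\log(1+\delta_km)-\frac{\delta_km}{2\big(1+\delta_k\bar m_k(b_{k+1})\big)} .
$$

At the other points, the error is bounded. The function $\ell_k$ is maximized at $m=\bar m_k(b_{k+1})$.

For $\tau'\in[0,\rho]$, let

$$
G_k(b)=\tfrac12\sum_{j\le k}\log(1+\tau'd_j)+\tfrac12(N-k)\log(1+\tau'b).
$$

By Taylor expansion, $G$ obeys the same recursion as $F$, uniformly in $\tau'$, with $m_k(b)$ replaced by $\tau'/(1+\tau'b)$. Note also that $F_0=Ni_N$, and that $i_N\to i$ uniformly on compact sets.

First choose $\bar m_k(b)=\tau'/(1+\tau'b)$. Summing over $k$ gives

$$
(F_{n_0}-G_{n_0})(b_{n_0})\le(F_0-G_0)(b_0)+o(N)\le N\Psi(\tau')+o(N).
$$

Next choose $\bar m_k=m_k$. The path no longer depends on $\tau'$, and the first inequality is reversed for every $\tau'$. Taking $\tau'=\mathsf t(b_0)$ from Lemma B3 gives

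$$
(F_{n_0}-G_{n_0})(b_{n_0})\ge N\Psi(\tau')+o(N).
$$

Finally, $F_{n_0}(b_{n_0})$ and $G_{n_0}(b_{n_0})$ are within $C\epsilon N$ of $F(d)$ and $\frac12\sum_j\log(1+\tau'd_j)$, respectively. Let $\epsilon\to0$. ∎

**Lemma B6.** *We have $s_0\approx-\xi^{-1}\hat e$, $\ [\Delta,\Delta]=\eta$, and*

$$
[\theta,g]=\tau,\quad[e,g]=\xi,\quad[g,g]=\tau+\xi,\quad[h,e]=[h,g]=0,\quad[h,h]=[h,\theta]=\rho-\tau .
$$

*Moreover, $\lim_{t\downarrow0}\limsup_NN^{-1}\mathrm E\|s_t-s_0\|^2=0$.*

*Proof.* **Step 1: a lower bound on errors.** Consider the reference model in which $W$ has its true law and $y=\theta+\xi(W)^{1/2}z$. Given the eigenvalues of $W$, this is the auxiliary model with $J=\xi(W)^{-1}$.

For $a\ge0$, Lemma B5 shows that the information per asset at precision $\xi(W)^{-1}+ta(W)$ converges to

$$
\min_{\tau'}\Big\{\Psi(\tau')+\tfrac12\int\log\big(1+\tau'(1/\xi+ta)\big)d\mu\Big\}.
$$

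By Assumption 3 and the envelope theorem, the right derivative at $t=0$ is $\frac12\int a\eta\,d\mu$. Apply Lemma B4 with a small fixed $t$. For typical eigenvalues of $W$, the $a(W)$-weighted squared error of any estimator falls below $N(\int a\eta\,d\mu-\epsilon)$ with reference probability at most $C\exp(-N/C)$.

By (B.1), the true model has relative entropy $o(N)$ with respect to the reference model. For any event, $\mathrm P\le(\mathrm{KL}+\log2)/\log(1/\mathrm P_{\rm ref})$. Hence, in the true model, every $\mathcal G$-measurable $\check\theta$ satisfies

$$
N^{-1}(\theta-\check\theta)^\intercal a(W)(\theta-\check\theta)\ge\int a\eta\,d\mu-o_{\rm P}(1). \tag{B.3}
$$

**Step 2: a matching upper bound.** We have $s_0=-\mathrm E(Ze|\mathcal G)$, so $s_0\approx-\xi^{-1}\hat e$ by Lemma B2.

Let $\mathcal H_N(t)$ be the differential entropy of $y+\sqrt tz$ given $W$. It differs from its reference value by $o(N)$, by the argument of Polyanskiy and Wu (2016). Indeed, the relative entropy is $o(N)$. The reference log density has gradient bounded by $C(\|x\|+\sqrt N)$, so the coupling in Lemma B2 changes its expectation by $o(N)$.

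By Lemma B5, up to an additive constant,

$$
\mathcal H_N(t)/N\to\min_{\tau'}\Big\{\Psi(\tau')+\tfrac12\int\log(\xi+t+\tau')\,d\mu\Big\}.
$$

The right derivative at zero is $\frac12\int(\tau+\xi)^{-1}d\mu$.

De Bruijn's identity states that $\mathcal H_N'(t)=\frac12\mathrm E\|s_t\|^2$. Also $s_t=\mathrm E(s_0|y+\sqrt tz,W)$, so $\mathrm E\|s_t\|^2$ is nonincreasing. Therefore

$$
\liminf N^{-1}\mathrm E\|s_0\|^2\ge\int(\tau+\xi)^{-1}d\mu .
$$

Since $\mathrm E\|\xi^{-1}e\|^2=\mathrm E\|\xi^{-1}\hat e\|^2+\mathrm E\|\xi^{-1}\Delta\|^2$, this gives

$$
\limsup N^{-1}\mathrm E\|\xi^{-1}\Delta\|^2\le\int\xi^{-2}\eta\,d\mu .
$$

Together with (B.3), it follows that $N^{-1}\|\xi^{-1}\Delta\|^2\to\int\xi^{-2}\eta\,d\mu$ in $L^1$. Consequently $N^{-1}\mathrm E\|s_0\|^2\to\int(\tau+\xi)^{-1}d\mu$. The last claim of the lemma now follows from

$$
\mathrm E\|s_t-s_0\|^2=\mathrm E\|s_0\|^2-\mathrm E\|s_t\|^2\le\mathrm E\|s_0\|^2-\tfrac2t\big(\mathcal H_N(2t)-\mathcal H_N(t)\big).
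$$

**Step 3.** Apply (B.3) to $\hat\theta$ with the weights $\xi^{-2}\pm\epsilon a$. This gives $[\Delta,\Delta]=\eta$. Next apply it to $\hat\theta\pm\epsilon\,a(W)x$ with weight one, and let $\epsilon\to0$. This gives $[\Delta,x]=0$ for every $\mathcal G$-measurable $x$ of norm $O_{\rm P}(\sqrt N)$.

Hence $[\theta,\hat e]=\eta$ and $[y,\hat e]=\xi$, and so $[e,\hat e]=[\hat e,\hat e]=\xi-\eta=\xi^2/(\tau+\xi)$. The remaining identities follow from (6). ∎

**Lemma B7.** *Let $L$ be symmetric and $W$-measurable, with $\|L^{-1}\|\le2$. Let $Q$ be a $W$-measurable convolution of a compactly supported law and a nondegenerate Gaussian law. Then, conditionally on $W$,*

$$
\mathrm E\|\psi_{Q,t}(Ly)-L^{-1}s_0\|^2\le\tfrac4t\,\mathrm{KL}\big(\mathcal L(Ly|W)\,\|\,Q\big)+8\,\mathrm E\|s_{4t}-s_0\|^2 .
$$

*Proof.* Let $\tilde s_{t'}$ be the true score of $Ly+\sqrt{t'}z$. By the relative de Bruijn identity (Verdú, 2010), relative entropy decreases along the heat flow at rate $\frac12\mathrm E\|\nabla\log q_{t'}-\tilde s_{t'}\|^2$. The average of this expectation over $[0,t]$ is therefore at most $2\,\mathrm{KL}/t$.

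Also, $\tilde s_{t'}=L^{-1}\mathrm E(s_0|y+\sqrt{t'}L^{-1}z,W)$. The added noise has covariance at most $4tI$. So $\mathrm E\|\tilde s_{t'}-L^{-1}s_0\|^2\le4\,\mathrm E\|s_{4t}-s_0\|^2$. Jensen's inequality completes the proof. ∎

Lemma B2 controls $\Xi_+-\xi(B)$ only in Frobenius norm. The last lemma shows that the optimal portfolio does not load on the few directions in which this matrix may be large.

**Lemma B8.** *For each $x\in\{\theta,e,h,g\}$ and every $a$, we have $(\Xi_+-\xi(B))\,a(W)x\approx0$.*

*Proof.* Put $A=(\Xi_+-\xi(B))a(W)$. Through Bayes' formula, $A$ is a rotation-equivariant function of $(W,e)$. It satisfies $\|A\|\le C$ and, by Lemma B2, $\mathrm E\|A\|_F^2=o(N)$.

For $x=\theta$, independence and rotation invariance give $\mathrm E\|A\theta\|^2\le M^2\mathrm E\|A\|_F^2$. For $x=e$, approximate $a(W)e$ by $k(B)e$ using Lemma B1, and apply (A.1). Since $g=\theta+e-h$, it remains to treat $h$.

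**Step 1: a coarse version of $h$.** Partition $\mathbb R$ into finitely many intervals on which $\xi$ varies by at most $\delta$ and whose endpoints are not atoms of $\mu$. Let $P_j$ be the corresponding spectral projections of $W$, and let $n_j=\operatorname{tr}P_j$. Let $\Gamma=\sum_j\xi_jP_j$, where $\xi_j$ is a value of $\xi$ on the $j$th interval.

Let $Q$ be the law of $\theta+\Gamma^{1/2}z$ given $W$, and put $\check h=y+(\tau+\Gamma)\psi_{Q,t}(y)$. We have $h\approx y+(\tau+\xi)s_0$. By (B.1) and Lemmas B6 and B7, $\check h$ is within any prescribed distance of $h$ if first $t$ and then $\delta$ is small.

Let $h'$ be the projection of $\check h$ on the convex set

$$
\mathcal C=\{x:\ e^\intercal P_jx=0\ \text{ and }\ \|P_jx\|^2\le\rho n_j\ \text{ for all }j\}.
$$

Since $[h,e]=0$ and $[h,h]\le\rho$, the distance from $h$ to $\mathcal C$ is $o_{\rm P}(\sqrt N)$. So $h'$ is as close to $h$ as $\check h$ is, up to negligible error. Moreover, $h'$ is a function of $(\theta,e,\{P_j\})$ alone.

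**Step 2: a large deviation bound.** Let $\mathrm P'$ be the law under which $(\theta,W)$ is unchanged and $e$ is $\mathcal N(0,\Gamma)$ given $(\theta,W)$. Let $O'$ be Haar distributed on the group of orthogonal matrices that fix $e$ and commute with every $P_j$.

Under $\mathrm P'$, replacing $W$ by $O'WO'^\intercal$ preserves the joint law. This replacement leaves $h'$ unchanged and turns $A$ into $O'AO'^\intercal$.

Given $(\theta,e,W)$, the blocks of $O'^\intercal h'$ are independent. The $j$th is uniform on a sphere in a space of dimension $n_j-1$, with squared radius at most $\rho n_j$, and it vanishes if $n_j\le1$. Hence $\mathrm E_{O'}\exp(x^\intercal O'^\intercal h')\le\exp(\rho\|x\|^2)$ for all $x$.

Choose a constant $\epsilon_0>0$ with $8\epsilon_0\rho\|A\|^2\le1$. Integrating over $x=\sqrt{2\epsilon_0}\,A^\intercal z$ gives

$$
\mathrm E_{O'}\exp\big(\epsilon_0\|AO'^\intercal h'\|^2\big)\le\det(I-4\epsilon_0\rho AA^\intercal)^{-1/2}\le\exp\big(4\epsilon_0\rho\|A\|_F^2\big).
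$$

Therefore $\mathrm E'\exp(\epsilon_0\|Ah'\|^2-4\epsilon_0\rho\|A\|_F^2)\le1$.

**Step 3: change of measure.** By the Donsker–Varadhan inequality and (B.1),

$$
\mathrm E\|Ah'\|^2\le4\rho\,\mathrm E\|A\|_F^2+\mathrm{KL}(\mathrm P\|\mathrm P')/\epsilon_0\le C\delta^2N+o(N).
$$

The constant does not depend on $\delta$ or $t$. Letting $\delta\to0$ and then $t\to0$ gives $Ah\approx0$. ∎
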